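\documentclass[11pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage[margin=0.93in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{palatino}
\usepackage{enumitem}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bb}{\mathfrak{b}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
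\newtheorem{remark}{Remark}

\title{Online V-Learning without Exact Linear Specification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Online V-learning re-estimates a treatment policy after each batch of data and deploys it to the same cohort. \citet{GK2026} proved a functional central limit theorem for this procedure when the number of batches is fixed and the value function of every candidate policy is exactly linear in a given basis. We show that their assumptions cannot hold together on a state space without isolated points, because exact linearity then forces all policies to have the same value. We remove the linearity assumption and, under ergodicity and stability conditions, the restriction on the number of batches. As the number $n$ of patients grows, the estimator, centered at its population projection, satisfies a functional central limit theorem uniformly over all lengths $T$ of follow-up. Approximation error creates feedback between the learned policy and the data, governed by one exponent $\lambda<1$. The error is of order $(nT)^{-1/2}$ when $\lambda<1/2$ and, up to logarithms, of order $n^{-1/2}T^{\lambda-1}$ when $\lambda\ge1/2$. An example attains every such rate. In the second case oracle equivalence fails even in rate, and the coverage of the existing confidence interval tends to zero. We construct a single interval for the projected value of the learned policy that is valid on both sides of the threshold, without knowledge of $\lambda$. For $\lambda\le1/2$ we also obtain the limiting distribution for a fixed cohort, given that the learned policy converges to its population limit, and the same interval remains valid with as few as two patients.
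\end{abstract}

\section{Introduction}\label{sec:intro}

A mobile health study makes many treatment decisions for each participant, and the rule that makes them is often revised while the study runs. V-learning \citep{Luckett2020} suits this setting. It fits a linear model for the state-value function of each candidate policy, using an importance-weighted Bellman equation, and selects the policy with the largest fitted value. In the online version, each selected policy generates the next batch of data.

\citet{GK2026} developed limit theory for the online version. Their main result is a functional central limit theorem over the policy class, for a growing cohort and a fixed number of batches. It yields oracle equivalence and a confidence interval for the value of the learned policy. The proof requires every candidate value function to lie in the span of the basis, so that the target does not depend on how the data were collected. The authors name this as a central limitation. They leave open the effect of approximation error, the limiting distribution for a fixed cohort, and the trade-off between cohort size and follow-up when both grow.

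We address these three questions together. Our starting point is that approximation error cannot be avoided. For the logistic policy class, exact linearity implies that treatment has no effect outside a finite set of states (Proposition~\ref{prop:rigid}). On an interval or a cube, the linearity, continuity and uniqueness assumptions of \citet{GK2026} are therefore contradictory. A theory for continuous states has to let the target depend on the state distribution, and hence on the policies learned earlier.

Our main result, Theorem~\ref{thm:clt}, is a functional central limit theorem with no condition on the quality of the basis. It holds uniformly in the number of batches, and it reduces to the earlier limit under exact linearity. The scale of the error depends on the largest real part $\lambda$ of the eigenvalues of a feedback matrix. For $\lambda<1/2$ it depends on $n$ and $T$ only through $nT$. For $\lambda>1/2$, errors made in the first batches dominate at all later times, and patients become more valuable than follow-up. At $\lambda=3/4$, for example, doubling the cohort is worth as much as quadrupling the follow-up. Theorem~\ref{thm:inference} gives an interval that is valid in all these cases, and Theorem~\ref{thm:fixed-n} treats a fixed cohort.

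Three difficulties have to be overcome. First, the estimating functions are no longer martingale differences, and the error at one batch depends on the errors at all earlier batches. Induction over batches gives constants that grow with their number, so we instead bound the resolvent of the whole recursion (Lemma~\ref{lem:recursion}). Second, when $\lambda\ge1/2$, a persistent relative error of order $n^{-1/2}$ in this recursion would change the exponent of $T$. Uniformity requires remainders that gain a power of both $n$ and $T$ (Lemma~\ref{lem:expansion}). Third, the variance estimator needs the same double gain, which we obtain by pooling over patients at early times and also over time at later ones.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:online} gives the procedure, its target and the assumptions. Sections~\ref{sec:growing} and~\ref{sec:fixed} treat a growing and a fixed cohort. Section~\ref{sec:example} gives the example, and Section~\ref{sec:discussion} states the limitations. The appendices contain the proofs.

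\section{Related Work}\label{sec:related}

\paragraph{Policy Learning and Evaluation over Infinite Horizons.}
The estimator is that of \citet{Luckett2020}, whose theory is offline, and the sampling model is that of \citet{GK2026}. \citet{Shi2022} obtain intervals for policy values when either $n$ or $T$ grows, including a version with policy updating. They let the basis grow so that approximation error is negligible, and the feedback studied here does not arise. \citet{KallusUehara2022} give efficient, doubly robust estimators of the value of a fixed policy, and \citet{Lu2026} treat the optimal value with offline data.

\paragraph{Inference after Adaptive Data Collection.}
The closest result that allows misspecification is due to \citet{ZJM2022}. For a fixed horizon and a growing cohort, they prove asymptotic normality of Z-estimators when the policy is learned from pooled data, and they introduce an adaptive sandwich variance estimator. For a fixed number of batches, our recursion \eqref{eq:zeta} is a function-valued form of their correction. Our contribution is to control this recursion, and its estimate, over an unbounded number of updates. \citet{GuoXu2026} and \citet{Leiner2026} study misspecified models in adaptive experiments, using inverse-propensity weights to handle the changing sampling rule. Here one-step weights cannot fix the target, because treatment changes the distribution of later states. Student limits based on a fixed number of long series appear in \citet{Hansen2007} and \citet{IbragimovMuller2010}.

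\paragraph{Learning with Feedback.}
The limit of the procedure is a policy that is optimal for the model fitted to its own data. Fixed points of this kind are studied by \citet{PerkinsPrecup2002}, \citet{Perdomo2020} and \citet{EspondaPouzo2021}. A change of rate at the exponent $1/2$ is classical for urns \citep{Janson2004}, least-squares learning \citep{MarcetSargent1995} and stochastic approximation \citep{Zhang2016}. \citet{Pelletier1998} and \citet{Fort2015} prove central limit theorems conditionally on convergence, the latter with controlled Markov noise. These results follow a single recursion as time grows. Ours is uniform in time as the cohort grows, and it comes with a variance estimator that remains valid above the threshold. We borrow the Poisson equation technique from \citet{BMP1990} and the likelihood-ratio estimate of a policy gradient from \citet{BaxterBartlett2001}.

\section{Online V-Learning}\label{sec:online}

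\subsection{Data and estimator}

At time $t$, patient $i\le n$ has state $S_t^i\in\cS\subset\R^p$, receives a treatment $A_t^i\in\{a_1,\ldots,a_K\}$, and obtains utility $U_t^i=u(S_{t+1}^i,A_t^i,S_t^i)$. The transition kernels are $P_a$, and $r_a(s)=\int u(s',a,s)P_a(s,ds')$. For a policy $\pi$, put $P_\pi(s,\cdot)=\sum_a\pi(a;s)P_a(s,\cdot)$. Let $V^\pi$ be its value function at discount factor $\gamma\in(0,1)$, and let $Q^\pi(s,a)=r_a(s)+\gamma P_aV^\pi(s)$. For a fixed reference distribution $R$, write $V_R(\pi)=\int V^\pi\,dR$. The candidate policies are
\[
\pi_\beta(a_j;s)=\frac{\exp(s^\top\beta^{(j)})}{\sum_{l=1}^K\exp(s^\top\beta^{(l)})},\qquad \beta^{(K)}=0,
\]
where $\beta=(\beta^{(1)},\ldots,\beta^{(K-1)})$ ranges over a compact set $\cB\subset\R^d$, $d=p(K-1)$, with nonempty interior. We write $\Pi$ for this class and $P_\beta$ for $P_{\pi_\beta}$.

Batch $k$ has length $B_k$ and ends at time $T_k=B_1+\cdots+B_k$. The behavior policy $\hat\mu_t$ is a known policy $\pi^0$ in the first batch and $\pi_{\hat\beta_j}$ in batch $j+1$. Given a basis $\Phi:\cS\to\R^q$, each transition contributes a matrix and a vector, both functions of $\beta$:
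\[
Y_t^i(\beta)=\frac{\pi_\beta(A_t^i;S_t^i)}{\hat\mu_t(A_t^i;S_t^i)}
\Bigl(\Phi(S_t^i)\{\Phi(S_t^i)-\gamma\Phi(S_{t+1}^i)\}^\top,\ U_t^i\Phi(S_t^i)\Bigr).
\]
Put $X_k^i=T_k^{-1}\sum_{t\le T_k}Y_t^i$ and $X_k=n^{-1}\sum_iX_k^i$. For any such pair of functions $x=(W,b)$, let $\theta(x)$ be the function $\beta\mapsto W(\beta)^{-1}b(\beta)$. With $\nu=\int\Phi\,dR$, the estimators are
\begin{equation}\label{eq:estimator}
\hat\theta_k=\theta(X_k),\qquad \hat V_k(\beta)=\nu^\top\hat\theta_k(\beta),\qquad
\hat\beta_k\in\operatorname*{arg\,max}_{\beta\in\cB}\{\hat V_k(\beta)-J(\beta)\}.
\end{equation}
If the matrix is singular somewhere on $\cB$, we set $\hat\theta_k=0$. Ties are broken by any measurable rule. The function $J$ is a fixed smooth penalty on the policy. The choice $J=0$ gives the procedure of \citet{GK2026} without a penalty on $\theta$; their simulations use a quadratic $J$.

\subsection{Population target and assumptions}

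\begin{assumption}[Batches]\label{as:batch}
The lengths $B_k\ge1$ are deterministic and bounded.
\end{assumption}

\begin{assumption}[Sampling]\label{as:sampling}
The initial states are independent with law $\eta_1$. Let $\cF_t$ be generated by all states up to time $t$ and all treatments before time $t$. Given $\cF_t$, the pairs $(A_t^i,S_{t+1}^i)$ are independent over $i$, with laws $\hat\mu_t(a;S_t^i)P_a(S_t^i,ds')$.
\end{assumption}

\begin{assumption}[Boundedness]\label{as:bounded}
The set $\cS$ is bounded, $u$ and $\Phi$ are bounded and measurable, and $\pi^0$ is bounded away from zero.
\end{assumption}

These conditions follow from Assumptions 1--3 of \citet{GK2026}. Their Assumption~4, which we call \emph{exact linearity}, states that $V^\pi$ lies in the span of $\Phi$ for every $\pi\in\Pi$. The next result explains why we drop it.

\begin{proposition}[Exact linearity excludes treatment effects]\label{prop:rigid}
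Suppose Assumption~\ref{as:bounded} and exact linearity hold, and let $\beta$ be an interior point of $\cB$. Then, for all but finitely many $s\in\cS$,
\[
Q^{\pi_\beta}(s,a)=V^{\pi_\beta}(s)\quad\text{for every treatment }a.
\]
Consequently, $V_R$ is constant on $\Pi$ in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $R$ and all the laws $P_a(s,\cdot)$ have no atoms;
\item $\cS$ is compact without isolated points, $u$ and $\Phi$ are continuous, and each $P_a$ maps continuous functions to continuous functions.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:online}. By (ii), Assumptions 3, 4 and 7 of \citet{GK2026}, the last of which requires a unique optimal policy, can hold together only if $\cS$ has isolated points.

We now describe what the procedure estimates in general. Let $\HH$ be the Sobolev Hilbert space, of a fixed integer order greater than $d/2+3$, of pairs $x=(W,b)$ defined on an open ball containing $\cB$. Its elements are three times continuously differentiable, and the $Y_t^i$ are uniformly bounded in $\HH$. Call $x$ \emph{regular} if, throughout a neighborhood of $x$, the matrix $W$ is invertible on $\cB$, the criterion $\nu^\top\theta(x)-J$ has a unique maximizer $\bb(x)\in\cB$, and the map $\bb$ is twice continuously differentiable. We write $D(x):\HH\to\R^d$ for the derivative of $\bb$. The derivative of $\theta$ is
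\[
\dot\theta(x)(W',b')=W^{-1}\{b'-W'\theta(x)\}.
\]
By the implicit function theorem, $x$ is regular if $W$ is invertible on $\cB$ and the maximizer is unique and interior, with negative definite Hessian. In that case
\begin{equation}\label{eq:D}
D(x)y=-\bigl[\nabla^2\{\nu^\top\theta(x)-J\}\bigr]^{-1}\nabla\{\nu^\top\dot\theta(x)y\},
\quad\text{evaluated at }\bb(x).
\end{equation}

The importance weights make $\E(Y_t^i\mid\cF_t)=\bar Y(S_t^i)$ free of the behavior policy, with
\[
\bar Y(s)(\beta)=\sum_a\pi_\beta(a;s)\bigl(\Phi(s)\{\Phi(s)-\gamma P_a\Phi(s)\}^\top,\ r_a(s)\Phi(s)\bigr).
\]
Writing $\eta f=\int f\,d\eta$, define the \emph{population path} recursively by
\begin{equation}\label{eq:path}
\eta_{t+1}=\eta_tP_{\mu_t},\qquad x_k=\frac1{T_k}\sum_{t\le T_k}\eta_t\bar Y,\qquad \beta_k=\bb(x_k),
\end{equation}
where $\mu_t=\pi^0$ in the first batch and $\mu_t=\pi_{\beta_j}$ in batch $j+1$. The targets are $\theta_k=\theta(x_k)$, the policy parameter $\beta_k$, and the \emph{projected value} $M_k(\beta)=\nu^\top\theta_k(\beta)$.

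\begin{assumption}[Identifiability]\label{as:regular}
Each $x_k$ is regular.
\end{assumption}

Assumptions~\ref{as:batch}--\ref{as:regular} suffice for a fixed number of batches. The next two are used only when that number is unbounded.

\begin{assumption}[Ergodicity]\label{as:ergodic}
The Markov chain with kernel $P_{\pi^0}$ is uniformly ergodic.
\end{assumption}

Each $P_\beta$ then has a unique invariant law $\eta^\beta$, and $F(\beta)=\eta^\beta\bar Y$ has a continuous derivative $\dot F(\beta)$; see Appendix~\ref{app:growing}.

\begin{assumption}[Stability]\label{as:stable}
The sequence $x_k$ converges to a regular point $x_*$. With $\beta_*=\bb(x_*)$, the largest real part $\lambda$ of the eigenvalues of the $d\times d$ matrix
\[
H=D(x_*)\dot F(\beta_*)
\]
is less than one.
\end{assumption}

We call $H$ the \emph{feedback matrix}. It is the derivative of the map that sends a deployed policy to the policy learned from its stationary data. Proposition~\ref{prop:contraction} gives a sufficient condition for Assumptions~\ref{as:regular} and~\ref{as:stable}. Let $m$ be the size of the largest Jordan block among the eigenvalues with real part $\lambda$, and define
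\begin{equation}\label{eq:rate}
r_k=\begin{cases}
T_k^{-1/2},&\lambda<1/2,\\
T_k^{-1/2}(1+\log T_k)^{m-1/2},&\lambda=1/2,\\
T_k^{\lambda-1}(1+\log T_k)^{m-1},&1/2<\lambda<1,
\end{cases}
\qquad\qquad \kappa=\min(1/2,1-\lambda).
\end{equation}

\begin{remark}\label{rem:target}
Let $\varepsilon_\beta(s)=\sum_a\pi_\beta(a;s)\{r_a(s)+\gamma P_a\Phi(s)^\top\theta_k(\beta)\}-\Phi(s)^\top\theta_k(\beta)$ be the Bellman residual, and let $R_\beta=\sum_{l\ge0}\gamma^lRP_\beta^l$. Then $V_R(\pi_\beta)-M_k(\beta)=R_\beta\varepsilon_\beta$. The residual is orthogonal to $\Phi$ under $\bar\eta_k=T_k^{-1}\sum_{t\le T_k}\eta_t$. Hence the projected value of a policy equals its true value if either that one policy's value function or the ratio $dR_\beta/d\bar\eta_k$ lies in the span of $\Phi$. This is the usual double robustness \citep{KallusUehara2022}. In general the two values differ.
\end{remark}

\section{Asymptotics for a growing number of patients}\label{sec:growing}

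In this section $n\to\infty$, and the number of batches may depend on $n$ in any way. Abbreviate $\dot\theta_k=\dot\theta(x_k)$ and $D_k=D(x_k)$, and let $L_ky=\nu^\top(\dot\theta_ky)(\beta_k)$. A subscript $*$ denotes the same quantities at $x_*$.

\subsection{Consistency}

The estimators follow the population path at all batches simultaneously.

\begin{theorem}[Consistency]\label{thm:consistency}
Under Assumptions~\ref{as:batch}--\ref{as:stable}, for every $\epsilon>0$,
\[
\sup_{k\ge1}\,T_k^{\kappa-\epsilon}\Bigl\{\sup_{\beta\in\cB}\|\hat\theta_k(\beta)-\theta_k(\beta)\|+\|\hat\beta_k-\beta_k\|\Bigr\}=O_\P(n^{-1/2+\epsilon}).
\]
\end{theorem}

This and the other results of the section are proved in Appendix~\ref{app:growing}.

\subsection{Asymptotic normality and comparison with the oracle}

Consider one \emph{oracle patient}, treated according to the deterministic policies $\mu_t$, with contributions $Y_t^\circ$ and averages $X_k^\circ$. For a time $u$ in batch $j+1$, let $\varphi_u^\circ=\nabla_\beta\log\pi_\beta(A_u;S_u)$ at $\beta=\beta_j$. For $l\ge1$ and $1\le j<k$, define linear maps from $\R^d$ to $\HH$ by
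\begin{equation}\label{eq:F}
C_{t,l}=\E\{Y_t^\circ(\varphi_{t-l}^\circ)^\top\},\qquad
F_{k,j}=\frac1{T_k}\sum_{u=T_j+1}^{T_{j+1}}\ \sum_{l=1}^{T_k-u}C_{u+l,l}.
\end{equation}
Thus $F_{k,j}$ is the sensitivity of $x_k$ to the policy used in batch $j+1$. The total influence of the patient, including the part transmitted through later policies, is defined by
\begin{equation}\label{eq:zeta}
\zeta_k^\circ=X_k^\circ-x_k+\sum_{j<k}F_{k,j}D_j\zeta_j^\circ .
\end{equation}
Let $Z_k$ be a centered Gaussian element of $\HH$ with the covariance of $\zeta_k^\circ$. We write $d_{\mathrm{BL}}$ for the bounded-Lipschitz distance between the laws of two random elements of $C(\cB)^q\times\R^d$.

\begin{theorem}[Functional asymptotic normality, uniformly in the number of batches]\label{thm:clt}
Under Assumptions~\ref{as:batch}--\ref{as:stable}, $\E\|Z_k\|^2\le Cr_k^2$ for a constant $C$, and
\begin{equation}\label{eq:clt}
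\sup_{k\ge1}\ d_{\mathrm{BL}}\left\{\frac{\sqrt n}{r_k}\bigl(\hat\theta_k-\theta_k,\ \hat\beta_k-\beta_k\bigr),\ \
\frac1{r_k}\bigl(\dot\theta_kZ_k,\ D_kZ_k\bigr)\right\}\longrightarrow0
\qquad\text{as }n\to\infty.
\end{equation}
For each fixed $k$, Assumptions~\ref{as:batch}--\ref{as:regular} alone imply
$\sqrt n(\hat\theta_k-\theta_k,\hat\beta_k-\beta_k)\rightsquigarrow(\dot\theta_kZ_k,D_kZ_k)$.
\end{theorem}

Under exact linearity, adding a small multiple of $\bar Y(s)$ to $x_k$ leaves $\theta(x_k)$ unchanged on $\cB$. Hence $\dot\theta_kF_{k,j}=0$, and likewise $H=0$. The limit of $\hat\theta_k$ is then the one in Theorem~4.3 of \citet{GK2026}, and \eqref{eq:clt} shows that it holds uniformly in $k$.

In general the sum in \eqref{eq:zeta} contributes. Put
\[
\sigma_k^2=\Var(L_k\zeta_k^\circ),\qquad \sigma_{k,0}^2=\Var(L_kX_k^\circ).
\]
These are the variances, per patient, of the estimated value under online and oracle assignment. The oracle variance is $O(T_k^{-1})$ for every $\lambda$. To describe $\sigma_k$, let
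\[
\cH=\dot F(\beta_*)D_*,\qquad h_*=\sum_{l\ge0}\{P_{\beta_*}^l\bar Y-F(\beta_*)\},\qquad
\xi=Y-\bar Y(S)+h_*(S')-P_{\beta_*}h_*(S).
\]
Here $(S,A,S')$ is a stationary transition under $\pi_{\beta_*}$, and $Y$ is its contribution. The operator $\cH$ has finite rank and the same nonzero eigenvalues as $H$. We write $v^{\cH}=\exp(\cH\log v)$.

\begin{proposition}[Size of the variance]\label{prop:rates}
Under Assumptions~\ref{as:batch}--\ref{as:stable}, the following hold as $k\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $\lambda<1/2$, then for every continuous linear functional $\ell$ on $\HH$,
\begin{equation}\label{eq:limitvar}
T_k\Var(\ell\zeta_k^\circ)\longrightarrow\int_0^1\Var(\ell v^{-\cH}\xi)\,dv.
\end{equation}
In particular, $\sigma_k\asymp r_k$ if $\Var(L_*\xi)>0$.
\item Suppose $\lambda\ge1/2$ is a simple eigenvalue of $H$ and all other eigenvalues have smaller real part. Let $\cP$ be the corresponding spectral projection of $\cH$. If $\tau^2=\Var(L_*\cP\xi)>0$, then $\sigma_k\asymp r_k$. For $\lambda=1/2$, $\sigma_k^2\sim\tau^2T_k^{-1}\log T_k$.
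\end{enumerate}
\end{proposition}

In case (ii), $\sigma_{k,0}/\sigma_k\to0$, so the online procedure has a slower rate than the oracle.

\subsection{Inference for the learned policy}

We estimate $\sigma_k$ by running \eqref{eq:zeta} for each patient. For $u>B_1$, let $\varphi_u^i=\nabla_\beta\log\pi_\beta(A_u^i;S_u^i)$ at the deployed parameter. For $t-l>B_1$, set $\hat C_{t,l}=0$ if $l>\log^2(2nt)$. Otherwise let $\hat C_{t,l}$ be the average of $Y_u^i(\varphi_{u-l}^i)^\top$ over all patients and over
\[
u=t\quad\text{if }t\le n,\qquad\qquad B_1+l<u\le t\quad\text{if }t>n.
\]
Define $\hat F_{k,j}$ by using $\hat C$ in \eqref{eq:F}. Define $\hat D_k$ and $\hat L_k$ by using $X_k$ in place of $x_k$, and set them to zero if $X_k$ is not regular. Finally, let
\begin{equation}\label{eq:variance}
\hat\zeta_k^i=X_k^i-X_k+\sum_{j<k}\hat F_{k,j}\hat D_j\hat\zeta_j^i,\qquad
\hat\sigma_k^2=\frac1{n-1}\sum_{i=1}^n(\hat L_k\hat\zeta_k^i)^2 .
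\end{equation}
The computation is finite-dimensional, since the recursion uses earlier batches only through the vectors $\hat D_j\hat\zeta_j^i\in\R^d$. With $t_{n-1,\alpha/2}$ the upper Student quantile, our interval is
\begin{equation}\label{eq:interval}
\hat V_k(\hat\beta_k)\pm t_{n-1,\alpha/2}\,\hat\sigma_k/\sqrt n .
\end{equation}

\begin{theorem}[Inference for the learned policy]\label{thm:inference}
Under Assumptions~\ref{as:batch}--\ref{as:stable}, let $k=k_n$ be any sequence with $\liminf_n\sigma_k/r_k>0$. Then, as $n\to\infty$, $\hat\sigma_k/\sigma_k\to1$ in probability and
\begin{equation}\label{eq:student}
\frac{\sqrt n\{\hat V_k(\hat\beta_k)-M_k(\hat\beta_k)\}}{\hat\sigma_k}\rightsquigarrow N(0,1).
\end{equation}
If $J=0$, the same holds with $M_k(\hat\beta_k)$ replaced by $\max_{\beta\in\cB}M_k(\beta)$. For fixed $k$, it suffices that Assumptions~\ref{as:batch}--\ref{as:regular} hold and $\sigma_k>0$.
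\end{theorem}

The interval of \citet{GK2026} is obtained by omitting the sum over $j$ in \eqref{eq:variance}, dividing by $n$, and using the normal quantile $z_{\alpha/2}$.

\begin{corollary}[Coverage of the unadjusted interval]\label{cor:naive}
In the setting of Theorem~\ref{thm:inference}, the unadjusted interval covers $M_k(\hat\beta_k)$ with probability
$\P\{|N(0,1)|\le z_{\alpha/2}\,\sigma_{k,0}/\sigma_k\}+o(1)$.
This tends to zero if $\lambda\ge1/2$ and $k_n\to\infty$.
\end{corollary}

\section{Asymptotics for a fixed number of patients}\label{sec:fixed}

Now $n$ is fixed and $k\to\infty$. Under misspecification, the map $\bb\circ F$ may have several fixed points, and noise in a small cohort may carry the procedure away from $\beta_*$. Following \citet{Pelletier1998}, we condition on the event
\[
\cE=\{\hat\beta_k\to\beta_*\}.
\]
By Theorem~\ref{thm:consistency}, its probability tends to one as $n$ grows.

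\begin{theorem}[Limiting distribution with a fixed number of patients]\label{thm:fixed-n}
Under Assumptions~\ref{as:batch}--\ref{as:stable}, fix $n\ge1$ with $\P(\cE)>0$. Conditionally on $\cE$, the following hold as $k\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item $\sup_{\beta\in\cB}\|\hat\theta_k(\beta)-\theta_*(\beta)\|+\|\hat\beta_k-\beta_*\|=O_\P(r_k)$.
\item If $\lambda\le1/2$, the distance in \eqref{eq:clt} at batch $k$ tends to zero, with centering at either $(\theta_k,\beta_k)$ or $(\theta_*,\beta_*)$. For $\lambda<1/2$, $\sqrt{nT_k}(\hat\theta_k-\theta_*,\hat\beta_k-\beta_*)$ therefore converges weakly to a centered Gaussian limit whose covariance is determined by \eqref{eq:limitvar}.
\item If $\lambda\le1/2$, $n\ge2$ and $\liminf_k\sigma_k/r_k>0$, the statistic in \eqref{eq:student} converges to Student's distribution with $n-1$ degrees of freedom. The interval \eqref{eq:interval} has limiting coverage $1-\alpha$ for both $M_k(\hat\beta_k)$ and $M_*(\hat\beta_k)$.
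\end{enumerate}
\end{theorem}

A contraction condition, in the spirit of \citet{PerkinsPrecup2002}, makes the conditioning unnecessary.

\begin{proposition}[Almost-sure convergence]\label{prop:contraction}
Suppose Assumptions~\ref{as:batch}--\ref{as:bounded} and~\ref{as:ergodic} hold and $\cB$ is convex. Let $\cC$ be the closed convex hull of $\eta_1\bar Y$ and the points $P_\mu\bar Y(s)$, for $s\in\cS$ and $\mu\in\Pi\cup\{\pi^0\}$. Suppose every point of $\cC$ is regular and
\[
\chi=\sup_{x\in\cC,\ \beta\in\cB}\|D(x)\dot F(\beta)\|<1.
\]
Then Assumptions~\ref{as:regular} and~\ref{as:stable} hold with $\lambda\le\chi$, and $\P(\cE)=1$ for every $n\ge1$.
\end{proposition}

Both results are proved in Appendix~\ref{app:fixed}. At an interior maximum, \eqref{eq:D} shows that $D(x)\bar Y(s)$ is linear in the Bellman residual at $s$ and its gradient in $\beta$. Thus $\chi$ measures approximation error relative to the curvature of the criterion.

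\section{An example}\label{sec:example}

Let $\cS=[1,2]$ and $A\in\{0,1\}$, with $\pi_\beta(1;s)=\Lambda(s\beta)$ and $\Lambda(v)=1/(1+e^{-v})$. The next state is $2$ with probability $p_0+p_1A$, and $1$ otherwise. The utility is $A\{(S-1)-c_1(2-S)\}$, so that treatment helps in state $2$ and harms in state $1$. Take $\Phi\equiv1$ and $J=0$. Given $\beta_*>0$ and $|p_1|\le1/4$, put
\[
c_1=\frac{2\Lambda'(2\beta_*)}{\Lambda'(\beta_*)},\qquad
p_0=\frac{1-p_1\{\Lambda(\beta_*)+\Lambda(2\beta_*)\}}2,\qquad \cB=[\beta_*/2,\,2\beta_*].
\]
Let $\pi^0=\pi_{\beta_*}$, and let $\eta_1$ be uniform on $\{1,2\}$.

\begin{proposition}[All the rates occur]\label{prop:example}
For every $\lambda<1$ there are $\beta_*$ and $p_1$ such that this model, with any bounded batch lengths, satisfies Assumptions~\ref{as:batch}--\ref{as:stable} with $H=\lambda$, and $\sigma_k\asymp r_k$ as $k\to\infty$.
\end{proposition}

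The proof is in Appendix~\ref{app:example}. For $p_1>0$, a chance excess of visits to state $2$ makes treatment look better. The next policy then treats more often, which produces more visits to state $2$. The population path in this example is constant and the chain mixes rapidly, so the slow rate is caused by this reinforcement alone.

\section{Discussion}\label{sec:discussion}

Online V-learning remains asymptotically Gaussian without exact linearity, for any length of follow-up, but its variance and even its rate depend on feedback through the learned policies. The interval \eqref{eq:interval} accounts for this feedback without changing the design or the point estimate.

The results have several limits. Inference concerns the projected value, which equals the true value only under conditions such as those of Remark~\ref{rem:target}. We require the maximizer to depend smoothly on the estimating equations, and we omit the penalty on $\theta$; \citet{GK2026} need neither restriction under exact linearity. For a fixed cohort with $\lambda>1/2$ we give a rate but no limiting distribution. When the population path does not converge, or $\lambda\ge1$, only our results for a fixed number of batches apply. Data-dependent batch lengths and tied optimal policies are not treated.

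\appendix

\section{Proof for Section~\ref{sec:online}}\label{app:online}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Fix an interior point $\beta$ and a treatment $a$. Suppose $Q^{\pi_\beta}(s,a)\ne V^{\pi_\beta}(s)$ at infinitely many states. For any $N$, we can choose $N$ of them, $s_1,\ldots,s_N$, whose $2^N$ subset sums are distinct. Indeed, each new state need only avoid the finitely many combinations of the earlier ones with coefficients in $\{-1,0,1\}$. Choose $v\in\R^p$ having distinct inner products with these subset sums.

Let $\beta(z)$ be the line through $\beta$ that adds $zs^\top v$ to the log-odds of $a$ against every other treatment. For $a=a_j$ with $j<K$, it adds $zv$ to $\beta^{(j)}$. For $a=a_K$, it subtracts $zv$ from each free block. For $z$ near zero, write $V^{\pi_{\beta(z)}}=\Phi^\top\vartheta(z)$, and put
\[
g_{s,a'}(z)=Q^{\pi_{\beta(z)}}(s,a')-V^{\pi_{\beta(z)}}(s)=r_{a'}(s)+\{\gamma P_{a'}\Phi(s)-\Phi(s)\}^\top\vartheta(z).
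\]
These functions are affine in $\vartheta(z)$. They are continuous in $z$, because $\beta\mapsto V^{\pi_\beta}$ is continuous in the supremum norm. The Bellman equation $\sum_{a'}\pi_{\beta(z)}(a';s_j)g_{s_j,a'}(z)=0$ becomes
\[
e^{zs_j^\top v}g_{s_j,a}(z)=f_j(z),\qquad
f_j=-\sum_{a'\ne a}\frac{\pi_\beta(a';s_j)}{\pi_\beta(a;s_j)}\,g_{s_j,a'} .
\]
Hence, for each $I\subset\{1,\ldots,N\}$,
\[
\prod_{j\in I}f_j(z)\prod_{j\notin I}g_{s_j,a}(z)=\exp\Bigl(z\sum_{j\in I}s_j^\top v\Bigr)\prod_{j=1}^Ng_{s_j,a}(z).
\]
The last product is nonzero near $z=0$ and the exponents are distinct, so these $2^N$ functions are linearly independent. The left side is a polynomial of degree at most $N$ in the $q$ coordinates of $\vartheta(z)$. Thus $2^N\le(N+1)^q$, which is false for large $N$. This proves the first assertion.

For $\pi\in\Pi$, subtracting Bellman equations gives
\[
V^\pi-V^{\pi_\beta}=\sum_{l\ge0}\gamma^lP_\pi^lg,\qquad g(s)=\sum_a\pi(a;s)\{Q^{\pi_\beta}(s,a)-V^{\pi_\beta}(s)\},
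\]
and $g$ vanishes outside a finite set. In case (i), no law $RP_\pi^l$ charges this set. In case (ii), $r_a$ is continuous, by uniform continuity of $u$ and the assumption on $P_a$. So $g$ is continuous and vanishes on a dense set, hence everywhere. In both cases $V_R(\pi)=V_R(\pi_\beta)$.
\end{proof}

\section{Proofs for Section~\ref{sec:growing}}\label{app:growing}

\subsection{Conventions}

Constants $C,c>0$ do not depend on $n,k,t,i$, and $c$ may be decreased from line to line. Assumption~\ref{as:batch} gives $T_k\asymp k$. A bar over a quantity indexed by $i$ denotes its average over patients.

The lemmas cover two regimes. In \emph{regime I}, $n\to\infty$. In \emph{regime II}, $n$ is fixed, $k\to\infty$, and we work on $\cE$. We write $U_k\prec a_{n,k}$ if, for every $\epsilon>0$, the variable $\sup_k\|U_k\|/\{(nk)^\epsilon a_{n,k}\}$ is $O_\P(1)$ in regime I and almost surely finite on $\cE$ in regime II. The same notation is used for sequences indexed by $t$ or $j$.

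If a Hilbert-valued martingale $U$ starts at zero and has increments bounded by constants $c_l$, then $\P(\|U\|\ge x)\le2\exp\{-x^2/(2\sum c_l^2)\}$ \citep[Theorem~3.5]{Pinelis1994}. By a union bound and the Borel--Cantelli lemma, the largest of polynomially many (in $nk$) such sums, each with $\sum c_l^2\le a_{n,k}^2$, is $\prec a_{n,k}$. Martingale differences are ordered by time and then by patient, which Assumption~\ref{as:sampling} permits.

Every policy in $\Pi\cup\{\pi^0\}$ is bounded below by some $c_0>0$, so its kernel dominates $c_0P_{\pi^0}$. By Assumption~\ref{as:ergodic}, there is $l_0$ such that any two rows of $P_{\pi^0}^{l_0}$ have common mass at least $1/2$. Any two rows of a product of $l_0$ policy kernels then have common mass at least $c_0^{l_0}/2$. Hence there is $\rho\in(0,1)$ such that every product of $l$ policy kernels contracts the total variation distance by the factor $C\rho^l$.

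In particular, $\eta^\beta$ and $h^\beta=\sum_{l\ge0}\{P_\beta^l\bar Y-F(\beta)\}$ exist and are continuous in $\beta$, in total variation and supremum norm. Put $\dot P_\beta f(s)=\sum_aP_af(s)\nabla\pi_\beta(a;s)^\top$. The identity $F(\beta')-F(\beta)=\eta^{\beta'}(P_{\beta'}-P_\beta)h^\beta$ gives $\dot F(\beta)=\eta^\beta\dot P_\beta h^\beta$.

Write $P_t=P_{\mu_t}$ and $\hat P_t=P_{\hat\mu_t}$. For $t$ in batch $j+1$, let $\Delta_t=\hat\beta_j-\beta_j$ and $\dot P_t=\dot P_{\beta_j}$. Set both to zero for $t\le B_1$. Then
\begin{equation}\label{eq:taylor}
(\hat P_t-P_t)f=(\dot P_tf)\Delta_t+O(\|f\|_\infty\|\Delta_t\|^2).
\end{equation}
Given deterministic bounded Hilbert-valued functions $f_1,\ldots,f_T$, define their \emph{Poisson solution} by $h_t=\sum_{u=t}^T(P_t\cdots P_{u-1}f_u-\eta_uf_u)$ and $h_{T+1}=0$. It satisfies
\[
\eta_th_t=0,\qquad h_t-P_th_{t+1}=f_t-\eta_tf_t,\qquad \|h_t\|_\infty\le C\sum_{u\ge t}\rho^{u-t}\|f_u\|_\infty .
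\]
Therefore
\begin{equation}\label{eq:poisson}
\begin{split}
\sum_{t\le T}\{f_t(S_t^i)-\eta_tf_t\}
={}&h_1(S_1^i)+\sum_{t\le T}\{h_{t+1}(S_{t+1}^i)-\hat P_th_{t+1}(S_t^i)\}\\
&+\sum_{t\le T}(\hat P_t-P_t)h_{t+1}(S_t^i),
\end{split}
\end{equation}
and the first line of the right side is a martingale sum.

The set $\{x_k\}\cup\{x_*\}$ is compact and consists of regular points. Hence $\bb$ and $\theta$ have uniformly bounded first and second derivatives on balls of a fixed radius around these points.

We give the proofs under Assumptions~\ref{as:batch}--\ref{as:stable}. When the number of batches is fixed, only finitely many times occur. The geometric bounds above and the kernel bounds below then hold trivially, with $\cH=0$ and constants depending on that number. The same proofs thus give the assertions for fixed $k$ under Assumptions~\ref{as:batch}--\ref{as:regular}.

\subsection{The linear recursion}

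If $\lambda<1/2$, fix $\bar\lambda\in(\max(\lambda,0),1/2)$ and put $g(v)=v^{\bar\lambda}$. Otherwise put $\bar\lambda=\lambda$ and $g(v)=v^\lambda(1+\log v)^{m-1}$. Since
\[
v^{\cH}=I+\dot F(\beta_*)\Bigl(\int_0^{\log v}e^{uH}du\Bigr)D_*,
\]
we have $\|v^\cH\|\le Cg(v)$ for $v\ge1$. Let $G_{k,j}=k^{-1}g(k/j)$ for $j\le k$. Direct summation shows
\begin{equation}\label{eq:Gsum}
\sum_{j\le k}G_{k,j}^2\asymp r_k^2,\qquad\text{and}\qquad \max_jG_{k,j}=G_{k,1}=o(r_k)\ \text{ if }\lambda\le1/2.
\end{equation}
For $j\le l\le k$ we have $g(k/l)\le(j/l)^{\bar\lambda}g(k/j)$, $g(l/j)\le(l/k)^{\bar\lambda}g(k/j)$, and $g(k/l)g(l/j)\le g(k/j)\{1+\log(l/j)\}^{m-1}$. For $0<c<\bar\lambda$, these give respectively
\begin{gather}
\sum_{l=j}^kG_{k,l}\,l^{-1}\le CG_{k,j},\label{eq:S1}\\
k^{-1}\sum_{l=j}^k(l^{-c}+\rho^{k-l})G_{l,j}\le Ck^{-c}G_{k,j},\label{eq:S2}\\
\sum_{l=j}^kG_{k,l}\,l^{-c}G_{l,j}\le Cj^{-c}G_{k,j}.\label{eq:S3}
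\end{gather}

\begin{lemma}[Resolvent bounds]\label{lem:recursion}
Let $\cK_{k,j}$, $j<k$, be operators on $\HH$ such that, for some $C_1<\infty$ and $0<c<\bar\lambda$,
\begin{equation}\label{eq:kernel}
\|T_k\cK_{k,j}-B_{j+1}\cH\|\le C_1(j^{-c}+\rho^{k-j}).
\end{equation}
Write the solution of $y_k=e_k+\sum_{j<k}\cK_{k,j}y_j$ as $y_k=\sum_{j\le k}\cR_{k,j}e_j$, where $\cR_{k,k}=I$. The following hold, with constants that depend on $\cK$ only through $C_1$ and $c$.
\begin{enumerate}[label=(\alph*)]
\item $\|\cR_{k,j}\|\le CG_{k,j}$ for $j<k$.
\item If $\|e_k\|\le k^{-a}$ with $a>\kappa$, then $\|y_k\|\le Cr_k$, and $y_k=o(r_k)$ if $\lambda\le1/2$.
\item For $0<a<\kappa$ there is $\epsilon_1>0$ with the following property. If
\[
\|e_l\|\le El^{-a}+l^{-1}\sum_{j<l}(\epsilon_1+C_2\mathbf 1\{j\le j_0\})\|y_j\|\qquad\text{for all }l\le k,
\]
then $\|y_k\|\le CEk^{-a}$, where $C$ may also depend on $C_2$ and $j_0$.
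\item Let $\|w\|\le1$. If $e_k=0$ for $k<j$ and $\|T_ke_k-w\|\le j^{-c}+\rho^{k-j}$ for $k\ge j$, then
\[
\|y_k-T_k^{-1}(T_k/T_j)^{\cH}w\|\le C(j^{-c}+\rho^{k-j})G_{k,j}\qquad\text{for }k\ge j.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cK^0_{k,j}=B_{j+1}\cH/T_k$ and $\Pi_{k,j}=\prod_{l=j}^{k-1}(I+B_{l+1}\cH/T_l)$. The factors commute, and $(I+v\cH)(1+v)^{-\cH}=I+O(v^2)$ for bounded $v\ge0$. Hence
\begin{equation}\label{eq:product}
\Pi_{k,j}=(T_k/T_j)^{\cH}\{I+O(1/j)\}.
\end{equation}
The resolvent of $\cK^0$ has entries $\cR^0_{k,j}=T_k^{-1}\Pi_{k,j+1}B_{j+1}\cH$ for $j<k$, so it satisfies (a).

(a) We have $\cR=\cR^0+\cR^0(\cK-\cK^0)\cR$. Fix $j<k$ and let $M=\max_{j<l\le k}\|\cR_{l,j}\|/G_{l,j}$. By \eqref{eq:S2}, the $(l,j)$ entry of $(\cK-\cK^0)\cR$ has norm at most $C/l+CMl^{-c}G_{l,j}$. Applying $\cR^0$ and using \eqref{eq:S1} and \eqref{eq:S3} gives $M\le C+CMj^{-c}$. This proves (a) for all $j$ beyond a constant. The remaining columns follow by downward induction, using $\cR_{k,j}=\sum_{l=j+1}^k\cR_{k,l}\cK_{l,j}$, the bound $\|\cK_{l,j}\|\le C/l$, and \eqref{eq:S1}.

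By (a), for $0<a<1-\bar\lambda$,
\begin{equation}\label{eq:weighted}
\max_{l\le k}l^a\|y_l\|\le C_a\max_{l\le k}l^a\|e_l\|.
\end{equation}

(b) If $\lambda<1/2$, decrease $a$ into $(1/2,1-\bar\lambda)$ and use \eqref{eq:weighted}. If $\lambda\ge1/2$, then $\lambda+a>1$, and $\|y_k\|\le k^{-a}+CG_{k,1}\sum_jj^{-\lambda-a}\le CG_{k,1}$. Now use \eqref{eq:Gsum}.

(c) Direct recursion bounds the first $j_0$ terms $\|y_j\|$ by $CE$. With $M=\max_{l\le k}l^a\|y_l\|$, we obtain $l^a\|e_l\|\le CE+\epsilon_1M/(1-a)$. Since $a<\kappa\le1-\bar\lambda$, \eqref{eq:weighted} gives the claim with $\epsilon_1=(1-a)/(2C_a)$.

(d) The sequence $y_k^0=\mathbf 1\{k\ge j\}T_k^{-1}\Pi_{k,j}w$ solves the recursion with kernel $\cK^0$ and input $e_k^0=\mathbf 1\{k\ge j\}w/T_k$. Thus $y-y^0=\cR\{e-e^0+(\cK-\cK^0)y^0\}$. By \eqref{eq:S2}, the $l$th entry in braces is at most $Cl^{-1}(j^{-c}+\rho^{l-j})+Cl^{-c}G_{l,j}$ for $l\ge j$. The claim follows from (a), \eqref{eq:S1}, \eqref{eq:S3}, \eqref{eq:product} and $\sum_{l\ge j}G_{k,l}\rho^{l-j}/l\le CG_{k,j}/j$.
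\end{proof}

From now on $\cK_{k,j}=F_{k,j}D_j$, and $\cR$ is its resolvent. Let $h_{t,k}$ be the Poisson solution for $f_1=\cdots=f_{T_k}=\bar Y$. Since $\dot P_t$ annihilates constants, \eqref{eq:F} can be written as
\begin{equation}\label{eq:F2}
T_kF_{k,j}=\sum_{t=T_j+1}^{T_{j+1}}\eta_t\dot P_th_{t+1,k}.
\end{equation}

\begin{lemma}[The population path]\label{lem:path}
Let $\eta_*=\eta^{\beta_*}$. Then $x_*=F(\beta_*)$ and $x_k-x_*=O(r_k)$, with $o(r_k)$ if $\lambda\le1/2$. Moreover,
\[
\|\mu_t-\pi_{\beta_*}\|_\infty+\|\eta_t-\eta_*\|_{\mathrm{TV}}\le Ct^{-c},\qquad
\|h_{t,k}-h_*\|_\infty\le C(t^{-c}+\rho^{T_k-t}),
\]
and $\cK$ satisfies \eqref{eq:kernel}.
\end{lemma}

\begin{proof}
Telescoping and contraction give
\begin{equation}\label{eq:eta}
\|\eta_t-\eta_*\|_{\mathrm{TV}}\le C\rho^t+C\sum_{u<t}\rho^{t-u}\|\mu_u-\pi_{\beta_*}\|_\infty .
\end{equation}
Since $\beta_k\to\beta_*$, it follows that $\eta_t\to\eta_*$ and $x_*=F(\beta_*)$. From $\bar Y-x_*=h_*-P_{\beta_*}h_*$ we obtain
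\[
T_k(x_k-x_*)=(\eta_1-\eta_{T_k+1})h_*+\sum_{t\le T_k}\eta_t(P_t-P_{\beta_*})h_* .
\]
For $t$ in batch $j+1$, the summand equals
\[
\cH(x_j-x_*)+O\bigl\{(\|\eta_t-\eta_*\|_{\mathrm{TV}}+\|x_j-x_*\|)\,\|x_j-x_*\|\bigr\}.
\]
The remainder is $o(\|x_j-x_*\|)$. Lemma~\ref{lem:recursion}(c), applied to $\cK^0$, gives $x_k-x_*=O(k^{-a})$ for every $a<\kappa$. By \eqref{eq:eta}, $\mu_t$ and $\eta_t$ converge at the same rate. The input to the recursion is therefore $O(k^{-2a})$, and part (b) gives the stated bound on $x_k-x_*$.

The terms of lag $l$ in $h_{t,k}$ and $h_*$ differ by at most $C\min\{\rho^l,(l+1)t^{-a}\}$. The terms of $h_*$ with $l>T_k-t$ sum to $O(\rho^{T_k-t})$. This bounds $h_{t,k}-h_*$. Substitution in \eqref{eq:F2}, together with $D_j-D_*=O(j^{-a})$, proves \eqref{eq:kernel}.
\end{proof}

\subsection{Linearization and Gaussian approximation}

Define the bounded martingale differences
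\[
\xi_{0,k}^i=h_{1,k}(S_1^i),\qquad
\xi_{t,k}^i=Y_t^i-\bar Y(S_t^i)+h_{t+1,k}(S_{t+1}^i)-\hat P_th_{t+1,k}(S_t^i)\quad(1\le t\le T_k).
\]
Put $\psi_k^i=T_k^{-1}\sum_{t=0}^{T_k}\xi_{t,k}^i$, $\zeta^i=\cR\psi^i$ and $\delta_k=X_k-x_k$. Then
\begin{equation}\label{eq:increments}
\zeta_k^i=\sum_{t=0}^{T_k}\zeta_{k,t}^i,\qquad
\zeta_{k,t}^i=\sum_{j=j(t)}^k\frac{\cR_{k,j}\xi_{t,j}^i}{T_j},\qquad
\|\zeta_{k,t}^i\|\le CG_{k,j(t)},
\end{equation}
where $j(t)$ is the batch containing $t$ and $j(0)=1$. The bound follows from Lemma~\ref{lem:recursion}(a) and \eqref{eq:S1}. The $\zeta_{k,t}^i$ are martingale differences, because $\cR$ is deterministic. By \eqref{eq:Gsum},
\begin{equation}\label{eq:moments}
\E\|\bar\zeta_k\|^2\le Cr_k^2/n,\qquad \max_i\|\zeta_k^i\|\prec k^{-\kappa}.
\end{equation}
For the oracle patient $\hat P_t=P_t$, so by \eqref{eq:poisson} the same construction yields exactly $X_k^\circ-x_k$ and $\zeta_k^\circ$. Hence $\sigma_{k,0}^2\le C/T_k$ and $\E\|Z_k\|^2=\E\|\zeta_k^\circ\|^2\le Cr_k^2$.

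\begin{lemma}[Linearization]\label{lem:expansion}
In both regimes, $\delta_k\prec n^{-1/2}k^{-\kappa}$ and
\begin{gather}
\delta_k-\bar\psi_k-\sum_{j<k}\cK_{k,j}\delta_j\prec n^{-3/4}k^{-3\kappa/2},\label{eq:rem}\\
\max_i\|X_k^i-X_k-(\psi_k^i-\bar\psi_k)\|\prec n^{-1/4}k^{-3\kappa/2}.\label{eq:remi}
\end{gather}
Consequently, $\sup_k\|\delta_k-\bar\zeta_k\|/r_k=O_\P(n^{-2/3})$ in regime I. In regime II, $\delta_k-\bar\zeta_k$ is $O(r_k)$, and it is $o(r_k)$ if $\lambda\le1/2$.
\end{lemma}

\begin{proof}
\emph{Step 1: decomposition.} By \eqref{eq:poisson},
\begin{equation}\label{eq:first}
X_k^i-x_k=\psi_k^i+\frac1{T_k}\sum_{t\le T_k}(\hat P_t-P_t)h_{t+1,k}(S_t^i).
\end{equation}
Let $f_t=\dot P_th_{t+1,k}$, and let $\tilde h_{t,k}$ be the Poisson solution for $f_1,\ldots,f_{T_k}$. It is bounded, and $f_t=\eta_tf_t+\tilde h_{t,k}-P_t\tilde h_{t+1,k}$. Using \eqref{eq:taylor}, \eqref{eq:F2} and summation by parts, we obtain
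\begin{equation}\label{eq:second}
X_k^i-x_k=\psi_k^i+\sum_{j<k}F_{k,j}(\hat\beta_j-\beta_j)+\frac{\mathrm I_k^i+\mathrm{II}_k^i+\mathrm{III}_k^i}{T_k},
\end{equation}
where
\begin{gather*}
\mathrm I_k^i=\sum_{t\le T_k}\{\tilde h_{t+1,k}(S_{t+1}^i)-\hat P_t\tilde h_{t+1,k}(S_t^i)\}\Delta_t,\\
\mathrm{II}_k^i=\sum_{t\le T_k}\tilde h_{t,k}(S_t^i)(\Delta_t-\Delta_{t-1}),\qquad
\|\mathrm{III}_k^i\|\le C\sum_{t\le T_k}\|\Delta_t\|^2 .
\end{gather*}
Since $\Delta_t$ is bounded and $\cF_t$-measurable, $\mathrm I_k^i$ is a martingale sum. Hence $\bar\psi_k$ and $\bar{\mathrm I}_k/T_k$ are both $\prec(nk)^{-1/2}$. Applying \eqref{eq:poisson} with the single nonzero function $\tilde h_{t,k}$ at time $t$ gives
\begin{equation}\label{eq:slice}
\Bigl\|\frac1n\sum_i\tilde h_{t,k}(S_t^i)\Bigr\|\le\Xi_k+C\sum_{u<t}\rho^{t-u}\|\Delta_u\|\quad(t\le T_k),\qquad\text{where }\Xi_k\prec n^{-1/2}.
\end{equation}

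\emph{Step 2: a preliminary rate.} Fix $0<a<\kappa$ and $0<\epsilon\le1/2-a$. In regime I, work on the event that the three $\prec$ bounds of Step~1 hold for all $k$ with the factor $(nk)^\epsilon$. Its probability tends to one. Suppose inductively that $\|\delta_j\|\le\epsilon_0$ for $j<k$, where $\epsilon_0$ is a small constant. Then $\hat\beta_j-\beta_j=D_j\delta_j+O(\|\delta_j\|^2)$ for $j<k$. Successive values of $X_j$, and of $x_j$, differ by $O(1/j)$. Since $\bb$ is Lipschitz near the population path and $\cB$ is bounded,
\begin{equation}\label{eq:slow}
\|\Delta_t-\Delta_{t-1}\|\le C/t\qquad(t\le T_k).
\end{equation}
Averaging \eqref{eq:second} over patients and using \eqref{eq:slice} and \eqref{eq:slow} gives, for $l\le k$,
\[
\Bigl\|\delta_l-\sum_{j<l}\cK_{l,j}\delta_j\Bigr\|\le Cn^{\epsilon-1/2}l^{-a}+\frac Cl\sum_{j<l}\Bigl(\epsilon_0+\frac1j\Bigr)\|\delta_j\|.
\]
The constant $C$ can be kept fixed as $\epsilon_0$ decreases. Choose $\epsilon_0$ with $C\epsilon_0\le\epsilon_1/2$. Lemma~\ref{lem:recursion}(c) then gives $\|\delta_k\|\le Cn^{\epsilon-1/2}k^{-a}$. For large $n$ this is at most $\epsilon_0$, which closes the induction.

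In regime II, $\Delta_t\to0$, so $\delta_k\to0$ by \eqref{eq:first}. Thus $\|\delta_j\|\le\epsilon_0$ except for finitely many batches, and these contribute $O(1/l)$ to the last display. The same lemma gives $\delta_k=O(k^{-a})$, and \eqref{eq:slow} holds with a finite random constant. In both regimes, therefore, $\delta_k\prec n^{-1/2}k^{-\kappa}$ and $\Delta_t\prec n^{-1/2}t^{-\kappa}$.

\emph{Step 3: the remainders.} We now have $\max_i\|\mathrm{III}_k^i\|\prec n^{-1}k^{1-2\kappa}$. Likewise, replacing $\hat\beta_j-\beta_j$ by $D_j\delta_j$ in \eqref{eq:second} costs $\prec n^{-1}k^{-2\kappa}$.

In $\mathrm I_k^i$, multiply $\Delta_t$ by the $\cF_t$-measurable indicator of $\|\Delta_t\|\le M(nt)^\epsilon n^{-1/2}t^{-\kappa}$. By Step~2, for large $M$ this changes nothing outside an event of arbitrarily small probability. The martingale inequality then gives
\[
\max_i\|\mathrm I_k^i\|\prec n^{-1/2}k^{1/2-\kappa},\qquad \bar{\mathrm I}_k\prec n^{-1}k^{1/2-\kappa}.
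\]
The geometric mean of \eqref{eq:slow} and the bound on $\Delta_t$ gives $\Delta_t-\Delta_{t-1}\prec n^{-1/4}t^{-(1+\kappa)/2}$. The right side of \eqref{eq:slice} is now $\prec n^{-1/2}$. Hence
\[
\max_i\|\mathrm{II}_k^i\|\prec n^{-1/4}k^{(1-\kappa)/2},\qquad \overline{\mathrm{II}}_k\prec n^{-3/4}k^{(1-\kappa)/2}.
\]
After division by $T_k$, every exponent of $k$ is at most $-3\kappa/2$, because $\kappa\le1/2$. Averaging \eqref{eq:second} proves \eqref{eq:rem}. Subtracting the average removes the sum over $j$, which is common to all patients, and proves \eqref{eq:remi}. The last assertions follow from \eqref{eq:rem} and Lemma~\ref{lem:recursion}(b).
\end{proof}

\begin{lemma}[Gaussian approximation]\label{lem:gauss}
Let $\ell_k$ be deterministic linear functionals on $\HH$ with bounded norms. Put $W_i=\ell_k\zeta_k^i/r_k$ and $s_k^2=\Var(\ell_k\zeta_k^\circ)/r_k^2$.
\begin{enumerate}[label=(\alph*)]
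\item In regime I, along any sequence $k=k_n$ with $s_k\to s$, we have $\sqrt n\,\bar W\rightsquigarrow N(0,s^2)$ and $n^{-1}\sum_iW_i^2\to s^2$ in probability.
\item In regime II with $\lambda\le1/2$, along any subsequence with $s_k\to s$, the vector $(W_1,\ldots,W_n)$ converges weakly to $N(0,s^2I_n)$ conditionally on $\cE$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w_t^i=\ell_k\zeta_{k,t}^i/r_k$ and $c_t=G_{k,j(t)}/r_k$. Then $|w_t^i|\le Cc_t$, the $c_t$ are nonincreasing, and $\sum_tc_t^2\le C$. In case (b), also $\max_tc_t\to0$ by \eqref{eq:Gsum}.

For $t\ge1$, let $v_t(s)$ be the conditional variance of the corresponding oracle increment given $S_t=s$. The behavior policy enters $w_t^i$ only through the law of the treatment, the importance weight and $\hat P_t$. Hence $\|v_t\|_\infty\le Cc_t^2$ and
\[
\Var(w_t^i\mid\cF_t)=v_t(S_t^i)+O(c_t^2\|\Delta_t\|),\qquad s_k^2=\Var(w_0^i)+\sum_{t\ge1}\eta_tv_t .
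\]
Let $V_i=\Var(w_0^i)+\sum_{t\ge1}\Var(w_t^i\mid\cF_t)$, which is bounded. The Poisson solution for the $v_t$ is bounded by $Cc_t^2$ at time $t$. By \eqref{eq:poisson}, $V_i-s_k^2$ is a martingale sum of variance at most $C\sum_tc_t^4$, plus a term bounded by $C\sum_tc_t^2\|\Delta_t\|$. The martingale sums of different patients are uncorrelated. In case (a), $\sup_t\|\Delta_t\|\to0$ in probability, so $\bar V\to s^2$. In case (b), $\max_tc_t\to0$ and $\Delta_t\to0$ on $\cE$, so each $V_i\to s^2$ in probability on $\cE$.

Consider $W=\sum_ia_iW_i$ and $V=\sum_ia_i^2V_i$, with $a_i=a/\sqrt n$ in case (a) and fixed real $a_i$ in case (b). The increments of $W$ are uniformly $o(1)$. The product of their conditional characteristic functions is therefore $e^{-V/2}+o(1)$, uniformly. Dividing $e^{\mathrm iW}$ by this product gives the terminal value of a bounded martingale that starts at one. In case (a) it follows that $\E e^{\mathrm iW+V/2}\to1$, which proves the normal limit.

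In case (b), the value of that martingale at any fixed time tends to one. Hence $\E(\mathbf 1_{\cE'}e^{\mathrm iW+V/2})\to\P(\cE')$ for every $\cE'\in\bigcup_t\cF_t$. Such events approximate $\cE$ and the integrand is bounded, so the same holds for $\cE$. Since $V\to s^2\sum_ia_i^2$ on $\cE$, this proves (b).

Finally, $W_i^2-V_i$ is the sum over $t$ of the martingale differences $2w_t^i\sum_{u<t}w_u^i+(w_t^i)^2-\Var(w_t^i\mid\cF_t)$, with $\cF_0$ trivial. These have second moments at most $Cc_t^2$ and are uncorrelated over $(t,i)$. Hence $n^{-1}\sum_i(W_i^2-V_i)=O_\P(n^{-1/2})$, which completes (a).
\end{proof}

\begin{lemma}[Estimated influences]\label{lem:estimated}
Let $E_k=\max_i\|\hat\zeta_k^i-(\zeta_k^i-\bar\zeta_k)\|/r_k$. In regime I, $\sup_kE_k\to0$ in probability. In regime II with $\lambda\le1/2$, $E_k\to0$ almost surely on $\cE$.
\end{lemma}

\begin{proof}
We first bound $\hat C_{t,l}-C_{t,l}$ for $l\le\log^2(2nt)$. Fix a time $u$ in the average, put $v=u-l$, and let $f_w=P_w\cdots P_{u-1}\bar Y$ for $v<w\le u$. Write
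\[
Y_u^i=\{Y_u^i-\bar Y(S_u^i)\}+\sum_{w=v+1}^{u-1}\{f_{w+1}(S_{w+1}^i)-f_w(S_w^i)\}+f_{v+1}(S_{v+1}^i),
\]
and multiply by $(\varphi_v^i)^\top$, which is bounded and $\cF_{v+1}$-measurable. The last term then has conditional mean $\dot P_vf_{v+1}(S_v^i)+O(\|\Delta_v\|)$ given $\cF_v$. Thus $Y_u^i(\varphi_v^i)^\top-\dot P_vf_{v+1}(S_v^i)$ is a sum of $l+1$ bounded martingale differences and a term $O(\sum_{w=v}^{u-1}\|\Delta_w\|)$. Since $\eta_v\dot P_vf_{v+1}=C_{u,l}$, the remaining average is controlled by \eqref{eq:poisson}.

For $t\le n$, this gives an error $\prec n^{-1/2}\le(nt)^{-1/4}$. For $t>n$, the average contains at least $t/2$ times unless $t$ is bounded by a constant, and it differs from the average of the $C_{u,l}$ by $\prec t^{-\kappa}$. By Lemma~\ref{lem:path}, each $C_{u,l}$ is within $C(l+1)(u-l)^{-c}$ of its stationary value. The error is therefore $\prec t^{-c}\le(nt)^{-c/2}$. In both cases, $\max_l\|\hat C_{t,l}-C_{t,l}\|\prec(nt)^{-c}$ over the retained lags.

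For a given $u$ in \eqref{eq:F}, at most $C\log^2(2nu)$ lags are retained. Since $\|C_{t,l}\|\le C\rho^l$, the discarded lags contribute $O\{(nu)^{-1}\}$. Also $\hat D_j-D_j\prec n^{-1/2}j^{-\kappa}$. With $\hat\cK_{k,j}=\hat F_{k,j}\hat D_j$, we conclude that
\[
\sup_{k>j}T_k\|\hat\cK_{k,j}-\cK_{k,j}\|\prec(nj)^{-c}.
\]
So $\hat\cK$ satisfies \eqref{eq:kernel}, with a random $C_1$ that is $O_\P(1)$ in regime I and finite in regime II. Writing $\hat\cR$ for its resolvent,
\[
\hat\zeta^i-(\zeta^i-\bar\zeta)=\hat\cR\bigl\{X^i-X-(\psi^i-\bar\psi)+(\hat\cK-\cK)(\zeta^i-\bar\zeta)\bigr\}.
\]
By \eqref{eq:moments} and \eqref{eq:remi}, the $k$th entry in braces is $\prec n^{-c}k^{-\kappa-c}$, uniformly in $i$. Lemma~\ref{lem:recursion}(b) finishes the proof.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
By Lemma~\ref{lem:expansion}, $\delta_k\prec n^{-1/2}k^{-\kappa}$. In particular $\sup_k\|\delta_k\|\to0$ in probability. The maps $\theta$ and $\bb$ are uniformly Lipschitz near the population path, which gives the result.
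\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
The bound on $Z_k$ was shown after \eqref{eq:moments}. It suffices to prove that the distance tends to zero along an arbitrary sequence $k=k_n$. By Lemma~\ref{lem:expansion} and \eqref{eq:moments}, $\|\delta_k\|=O_\P(r_k/\sqrt n)$. Taylor expansion gives
\begin{equation}\label{eq:delta}
(\hat\theta_k-\theta_k,\ \hat\beta_k-\beta_k)=(\dot\theta_k\bar\zeta_k,\ D_k\bar\zeta_k)+o_\P(r_k/\sqrt n).
\end{equation}
The maps $(\dot\theta_k,D_k)$ send the unit ball of $\HH$ into one compact subset of $C(\cB)^q\times\R^d$, because the images are uniformly bounded and uniformly Lipschitz. The second-moment bounds therefore make both sequences in \eqref{eq:clt} tight. A finite linear combination of coordinates of $(\dot\theta_ky,D_ky)$ has the form $\ell_ky$ with $\|\ell_k\|$ bounded. By Lemma~\ref{lem:gauss}(a), along any subsequence on which both laws converge, the limits have the same finite-dimensional distributions. The limits thus coincide, which proves \eqref{eq:clt}.
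\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rates}]
For the oracle patient and $t\ge1$, let $\xi_t^\circ=Y_t^\circ-\bar Y(S_t)+h_*(S_{t+1})-P_th_*(S_t)$, and put $j=j(t)$. By Lemma~\ref{lem:path}, $\|\xi_{t,k}^\circ-\xi_t^\circ\|\le C(j^{-c}+\rho^{k-j})$, and the covariance of $\xi_t^\circ$ is within $Cj^{-c}$ of that of $\xi$. Apply Lemma~\ref{lem:recursion}(d) to the increment in \eqref{eq:increments}, and use $T_j/t=1+O(1/j)$. For $\|\ell\|\le C$ this gives
\begin{equation}\label{eq:onestep}
\Var(\ell\zeta_{k,t}^\circ)=T_k^{-2}\Var\{\ell(T_k/t)^{\cH}\xi\}+O\{(j^{-c}+\rho^{k-j})G_{k,j}^2\}.
\end{equation}
The variance of $\ell\zeta_k^\circ$ is the sum of these terms and the term for $t=0$. If $\lambda\le1/2$, that term and the sum of the errors are $o(r_k^2)$, by \eqref{eq:Gsum}. For every $\lambda$, replacing $L_k$ by $L_*$ changes $\sigma_k^2$ by $o(r_k^2)$.

For $\lambda<1/2$, $T_k$ times the sum of the main terms is a Riemann sum with integrand dominated by $Cv^{-2\bar\lambda}$. This proves \eqref{eq:limitvar}. The integrand is continuous and equals $\Var(\ell\xi)$ at $v=1$, which gives the rest of (i).

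In case (ii), $v^\cH=v^\lambda\cP+O(v^{\lambda-c})$ for $v\ge1$. For $\ell=L_*$, the main term in \eqref{eq:onestep} is therefore $T_k^{2\lambda-2}t^{-2\lambda}[\tau^2+O\{(t/T_k)^c\}]$. For $\lambda=1/2$, the sum is asymptotic to $\tau^2T_k^{-1}\log T_k$. For $\lambda>1/2$, fix $t$ so large that the error $O(j^{-c}G_{k,j}^2)$ is less than half of the main term for large $k$. This one increment gives $\sigma_k^2\ge cT_k^{2\lambda-2}$. The upper bound $\sigma_k\le Cr_k$ always holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inference}]
With probability tending to one, $\hat V_k-M_k$ has Lipschitz constant $O(\|\delta_k\|)$ near $\beta_k$, and $\hat\beta_k-\beta_k=O(\|\delta_k\|)$. Hence
\begin{equation}\label{eq:value}
\hat V_k(\hat\beta_k)-M_k(\hat\beta_k)=L_k\delta_k+O(\|\delta_k\|^2)=L_k\bar\zeta_k+o_\P(r_k/\sqrt n).
\end{equation}
We have $\hat L_k-L_k\to0$ in probability and $n^{-1}\sum_i\|\zeta_k^i\|^2=O_\P(r_k^2)$. Lemma~\ref{lem:estimated} then gives
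\begin{equation}\label{eq:sample}
\hat\sigma_k^2=\frac1{n-1}\sum_i(L_k\zeta_k^i-L_k\bar\zeta_k)^2+o_\P(r_k^2).
\end{equation}
Apply Lemma~\ref{lem:gauss}(a) with $\ell_k=L_k$, along subsequences on which $\sigma_k/r_k$ converges. Each such limit is positive, so $\hat\sigma_k/\sigma_k\to1$ and \eqref{eq:student} follows. If $J=0$, the two maximizing properties give
\[
0\le M_k(\beta_k)-M_k(\hat\beta_k)\le(\hat V_k-M_k)(\hat\beta_k)-(\hat V_k-M_k)(\beta_k)=O(\|\delta_k\|^2),
\]
which is $o_\P(r_k/\sqrt n)$. The second centering therefore has the same limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:naive}]
The half-width is $z_{\alpha/2}\hat\sigma_{k,0}/\sqrt n$, where $\hat\sigma_{k,0}^2=n^{-1}\sum_i\{\hat L_k(X_k^i-X_k)\}^2$. By \eqref{eq:remi}, replacing $X_k^i-X_k$ by $\psi_k^i-\bar\psi_k$, and $\hat L_k$ by $L_k$, changes this by $o_\P(r_k^2)$. The increments of $\psi_k^i$ are bounded by $C/k\le CG_{k,j(t)}$, so the proof of Lemma~\ref{lem:gauss}(a) applies to them as well. Hence $\hat\sigma_{k,0}^2-\sigma_{k,0}^2=o_\P(r_k^2)$. The coverage formula now follows from Theorem~\ref{thm:inference}. For $\lambda\ge1/2$ and $k\to\infty$, we have $\sigma_{k,0}\le CT_k^{-1/2}=o(r_k)$.
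\end{proof}

\section{Proofs for Section~\ref{sec:fixed}}\label{app:fixed}

\begin{proof}[Proof of Theorem~\ref{thm:fixed-n}]
Conditioning on $\cE$ multiplies second moments by at most $1/\P(\cE)$. Lemmas~\ref{lem:path} and~\ref{lem:expansion} and \eqref{eq:moments} give $X_k-x_*=O_\P(r_k)$, which proves (i).

Let $\lambda\le1/2$. By Lemmas~\ref{lem:expansion} and~\ref{lem:estimated}, and because $r_k\to0$, the expansions \eqref{eq:delta}, \eqref{eq:value} and \eqref{eq:sample} hold on $\cE$. By Lemma~\ref{lem:path}, changing the centering from $x_k$ to $x_*$ costs $o(r_k)$. The tightness argument in the proof of Theorem~\ref{thm:clt}, with Lemma~\ref{lem:gauss}(b), proves the first assertion of (ii). For $\lambda<1/2$, Proposition~\ref{prop:rates}(i) identifies the limit.

Under the conditions of (iii), Lemma~\ref{lem:gauss}(b) shows that the variables $L_k\zeta_k^i/\sigma_k$ converge jointly to independent standard normals. By \eqref{eq:value} and \eqref{eq:sample}, the statistic in \eqref{eq:student} is asymptotically their one-sample $t$ statistic.
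\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:contraction}]
The functions $\bar Y(s)$ are uniformly bounded in the Sobolev space of the next higher order, so $\cC$ is compact in $\HH$. It contains each $F(\beta)$ and, by induction, each $x_k$. This gives Assumption~\ref{as:regular}. The map $\bb\circ F$ is a contraction of $\cB$. Let $\beta_*$ be its fixed point.

Fix $n$. The variables $Y_t^i-\bar Y(S_t^i)$ and $\bar Y(S_{t+1}^i)-\hat P_t\bar Y(S_t^i)$ are bounded martingale differences. Hence the distance from $X_k$ to $\cC$ tends to zero almost surely. Since $X_{k+1}-X_k\to0$ and $\bb$ is continuous on a neighborhood of the compact set $\cC$, also $\hat\beta_{k+1}-\hat\beta_k\to0$.

Let $b_t$ be the parameter deployed at time $t>B_1$, and put $b_t=\beta_*$ for $t\le B_1$. For $t>B_1$,
\[
\bar Y(S_t^i)-F(b_t)=\{h^{b_t}(S_{t+1}^i)-P_{b_t}h^{b_t}(S_t^i)\}+\{h^{b_t}(S_t^i)-h^{b_t}(S_{t+1}^i)\}.
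\]
The first term is a bounded martingale difference. The second telescopes, up to errors $\|h^{b_{t+1}}-h^{b_t}\|_\infty\to0$. Hence $X_k-T_k^{-1}\sum_{t\le T_k}F(b_t)\to0$ almost surely.

The curve $v\mapsto T_k^{-1}\sum_{t\le T_k}F\{\beta_*+v(b_t-\beta_*)\}$, $0\le v\le1$, lies in $\cC$. Differentiating $\bb$ along it gives
\[
\|\hat\beta_k-\beta_*\|\le\frac{\chi}{T_k}\sum_{t\le T_k}\|b_t-\beta_*\|+o(1).
\]
Taking upper limits and using $\chi<1$ shows that $\hat\beta_k\to\beta_*$ almost surely. The same argument applies to the population path, with the identity for $\bar Y-F(b_t)$ integrated under the oracle law. Thus $\beta_k\to\beta_*$ and $x_k\to F(\beta_*)\in\cC$. Finally, $\lambda\le\|H\|\le\chi$.
\end{proof}

\section{Proof for Section~\ref{sec:example}}\label{app:example}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Both $p_0$ and $p_0+p_1$ lie in $[1/4,3/4]$, so Assumption~\ref{as:ergodic} holds. At the point $x=z\bar Y(2)+(1-z)\bar Y(1)$, we have $W=1-\gamma$, and the criterion is
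\[
\{z\Lambda(2\beta)-c_1(1-z)\Lambda(\beta)\}/(1-\gamma).
\]
Its derivative in $\beta$ has the sign of $\log\{z/(1-z)\}+\phi(\beta_*)-\phi(\beta)$, where
\[
\phi(\beta)=\log\frac{\Lambda'(\beta)}{\Lambda'(2\beta)},\qquad \phi'(\beta)=2\tanh\beta-\tanh(\beta/2)>0\quad\text{on }\cB.
\]
For $z=1/2$, the unique maximizer is the interior point $\beta_*$, and the second derivative there is negative. So this point is regular. Differentiating in $z$ gives
\begin{equation}\label{eq:exderiv}
D_*\{\bar Y(2)-\bar Y(1)\}=\frac4{\phi'(\beta_*)},\qquad
L_*\{\bar Y(2)-\bar Y(1)\}=\frac{\Lambda(2\beta_*)+c_1\Lambda(\beta_*)}{1-\gamma}.
\end{equation}
The invariant probability $z(\beta)$ of state $2$ solves $z=p_0+p_1\{z\Lambda(2\beta)+(1-z)\Lambda(\beta)\}$. By the choice of $p_0$, $z(\beta_*)=1/2$, so the population path is constant. With $e=p_1\{\Lambda(2\beta_*)-\Lambda(\beta_*)\}$,
\[
z'(\beta_*)=\frac{p_1\{\Lambda'(2\beta_*)+\Lambda'(\beta_*)/2\}}{1-e},\qquad
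\dot F(\beta_*)=z'(\beta_*)\{\bar Y(2)-\bar Y(1)\},\qquad H=\frac{4z'(\beta_*)}{\phi'(\beta_*)}.
\]
As $\beta_*\downarrow0$, $\phi'(\beta_*)\to0$ and $z'(\beta_*)\to3p_1/8$. Given $\lambda$, take $\beta_*$ so small that the values of $H$ at $p_1=\pm1/4$ lie on either side of $\lambda$. By continuity, some $p_1$ gives $H=\lambda$.

It remains to check the conditions of Proposition~\ref{prop:rates}. The chain on $\{1,2\}$ has second eigenvalue $e$, so $h_*(2)-h_*(1)=\{\bar Y(2)-\bar Y(1)\}/(1-e)$. Given $(S,A)$, the only random term in $\xi$ is $h_*(S')$, and $S'$ takes both values with positive probability. By \eqref{eq:exderiv}, $\Var(L_*\xi)>0$ and $\Var(D_*\xi)>0$. The first inequality settles the case $\lambda<1/2$. For $\lambda\ge1/2$, we have $\cP=\dot F(\beta_*)D_*/\lambda$ and $L_*\dot F(\beta_*)\ne0$, so
\[
\tau^2=\lambda^{-2}\{L_*\dot F(\beta_*)\}^2\Var(D_*\xi)>0.\qedhere
\]
\end{proof}

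\end{document}
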